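\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\Pad}{\mathsf{Pad}}
\newcommand{\Fit}{\textsc{Agg-Fit}}
\newcommand{\Pha}{\textsc{Phantom-Agg}}

\title{Worst-Case to Gaussian Reductions\\ for Sparse Regression via Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that sparse linear regression is computationally no easier on Gaussian designs than on worst-case designs. Suppose that a polynomial-time algorithm is told the covariance of an arbitrary Gaussian design, and finds from $m$ samples a vector having constant correlation with the signal. We turn it into a polynomial-time estimator with prediction error $O(\sigma^2(m+\log d)/n)$ on \emph{every} $n\times d$ design with Gaussian noise of variance $\sigma^2$.

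The converse also holds. Up to constant factors, the sample complexity of efficient improper regression is therefore the same for worst-case and Gaussian designs, for known and unknown covariance, and for weak correlation and small prediction error. These statements are unconditional, and hold for every class of regressors that is closed under scaling.

The reduction is built on an identity from the analysis of label privacy: Gaussian-weighted aggregates of any dataset follow a Gaussian linear model whose noise variance is the least-squares loss of that dataset.
\end{abstract}

\section{Introduction}
In sparse linear regression one observes $y=Xw+e$, where $X$ is an $n\times d$ design, $w$ has $k$ nonzero entries and $e\sim N(0,\sigma^2I)$. The goal is to predict $Xw$. The estimator may be \emph{improper}, i.e., its output need not be sparse. Exhaustive search has mean squared error $O(\sigma^2k\log d/n)$ on every design \cite{RWY11}, but the best error attainable in polynomial time is not known.

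That question is studied in several models. The design may be worst-case \cite{ZWJ14,FKT15}, or its rows may be drawn from $N(0,\Sigma)$ for an arbitrary $\Sigma$ \cite{KKMR21}. The covariance may be given to the algorithm \cite{KKMR23} or hidden from it \cite{BDT24,KKMR24}. The error may be measured on the training points or on a fresh one, and one may ask for small error or only for weak correlation.

There are reasons to expect these models to differ. Buhai, Ding and Tiegel \cite{BDT24} remark that random designs can appear far more benign than worst-case ones. Kelner, Koehler, Meka and Rohatgi point to barriers against carrying worst-case hardness over to random designs \cite{KKMR22}, and note that the usual boosting of weak learners is unavailable there \cite{KKMR23}. The hard instances of \cite{BDT24,KKMR24} become trivial once $\Sigma$ is revealed, since the support of $w$ can be read off from it. Is regression on Gaussian designs of known covariance really easier than regression on worst-case designs? We prove that it is not.

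Our tool comes from privacy. Brahmbhatt et al.\ \cite{BSH23} release sums of the examples of a dataset taken with i.i.d.\ $N(0,1)$ weights. They show that, given the aggregated features, the aggregated label is Gaussian with variance equal to the least-squares loss of the dataset, and they use this variance to hide individual labels. We use the same fact as a reduction, since it turns any dataset into exact samples from a Gaussian linear model.

\medskip\noindent{\bf Informal description of the results.} We start from a learner that is told $\Sigma$, the noise level and the signal strength. It has to work at only one constant signal-to-noise ratio, and it has to achieve only constant correlation. From a worst-case instance we manufacture inputs for this learner by aggregating twice. One of the two aggregations is applied to a dataset with an extra \emph{phantom} row that depends on the unknown $w$. That row cannot be computed, yet the aggregates can be sampled.

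\medskip\noindent{\bf Contributions:}
\begin{itemize}[leftmargin=*]
\item We reduce worst-case regression to weak learning on Gaussian designs of known covariance, losing a constant factor and an additive $\log d$ (Theorem~\ref{thm:main}).
\item We deduce that four versions of the problem are equivalent up to constant factors. One of them is prediction on fresh points from an arbitrary distribution (Theorem~\ref{thm:equiv}).
\item As an application, the lower bound of \cite{BDT24} holds, under the same assumption, against weak learners that know the covariance (Corollary~\ref{cor:hard}).
\end{itemize}

\noindent{\bf Organization.} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:results} states the reductions and the results, and Section~\ref{sec:overview} explains the ideas. After the preliminaries of Section~\ref{sec:prelim}, Sections~\ref{sec:fit} and~\ref{sec:phantom} analyze the two aggregation steps, and Section~\ref{sec:boost} completes the main proof. The remaining implications are in Appendix~\ref{app:equiv}, and non-Gaussian noise is treated in Appendix~\ref{app:noise}.

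\section{Related Work}\label{sec:related}

\noindent{\bf Complexity of sparse regression.} For worst-case designs, \cite{ZWJ14,FKT15} proved hardness against algorithms with sparse output. Gupte, Vafa and Vaikuntanathan \cite{GVV24} obtained hardness of this kind for random designs by multiplying a lattice instance by a Gaussian matrix. For improper algorithms, \cite{KKMR21,KKMR22} gave lower bounds against the preconditioned Lasso. Closest to our work, \cite{BDT24,KKMR24} showed that about $k^2$ samples are needed for unknown $\Sigma$ if sparse PCA with a negative spike is hard. On the algorithmic side, \cite{KKMR23} uses knowledge of $\Sigma$ to handle a few outlying eigenvalues and proposes weak learning as a simplified form of the problem, while \cite{CMS25} handles general designs when the support is random. We know of no earlier reduction from worst-case regression to weak Gaussian learning.

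\medskip\noindent{\bf Gaussian aggregation.} Lemma~\ref{lem:agg} below is the identity at the center of the privacy proof of \cite{BSH23}. The conditional law of a Gaussian sketch has also been used for inference from sketched data \cite{She17,AAR21}. In all these works the dataset being aggregated is known to the algorithm.

\medskip\noindent{\bf Reductions between statistical problems.} Splitting a Gaussian observation into independent noisier copies is the Gaussian cloning of Brennan, Bresler and Huleihel \cite{BBH18}, who also convert planted means into spiked covariances. Bresler, Park and Persu \cite{BPP18} observed that one coordinate of a sparse spiked model is a sparse linear function of the others plus noise. Our phantom row is related to both ideas. We also use Stein's correlation identity \cite{Ste81}, and greedy fitting of residuals as in $L_2$-boosting \cite{BY03}.

\section{Problem Definition, Our Reductions and Results}\label{sec:results}
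Let $d\ge2$, and let $\cW\subseteq\R^d$ be a \emph{cone}, i.e., a set closed under multiplication by positive scalars. Examples are the $k$-sparse vectors, the group-sparse vectors, and the matrices or tensors of bounded rank. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\corr(a,b)=\ip ab/(\|a\|\|b\|)$. For positive semidefinite $\Sigma$, the symbols $\|\cdot\|_\Sigma$ and $\corr_\Sigma$ refer to the inner product $a\T\Sigma b$. Throughout, $0/0=0$. Algorithms use real arithmetic and can draw Gaussian variables.

Let $\cG(\Sigma,w)$ be the law of $(x,y)$, where $x\sim N(0,\Sigma)$ and $y-\ip xw\sim N(0,1)$ is independent of $x$.

\begin{definition}[Weak learner]
An $(m,s,\gamma)$-\emph{weak learner} receives $\Sigma$ and $m$ samples from $\cG(\Sigma,w)$, and outputs $\hat w\in\R^d$. It must satisfy $\E\corr_\Sigma(\hat w,w)^2\ge\gamma$ for all $\Sigma\succeq0$ and all $w\in\cW$ with $\|w\|_\Sigma^2=s$.
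\end{definition}

\begin{definition}[Worst-case estimator]
A \emph{worst-case estimator of risk $r$} receives $X\in\R^{n\times d}$, $\sigma>0$ and $y\sim N(Xw,\sigma^2I_n)$, and outputs $\hat w\in\R^d$. It must satisfy $\E\|X(\hat w-w)\|^2\le\sigma^2r$ for all $n$, $X$, $\sigma$ and all $w\in\cW$.
\end{definition}

We connect the two through an intermediate task. If $(X,y)$ consists of samples from $\cG(\Sigma,w)$ with $\|w\|_\Sigma^2=\rho$, then $\E[Xw\mid y]=\lambda y$, where $\lambda:=\rho/(1+\rho)$. The task is to learn something about $Xw$ beyond this trivial estimate.

\begin{definition}[Fitter]
An $(M,\rho,\eta)$-\emph{fitter} receives $M$ samples $(X,y)$ from $\cG(\Sigma,w)$, but not $\Sigma$, and outputs $p\in\R^M$ with $\|p\|\le1$. It must satisfy $\E\ip p{Xw-\lambda y}\ge\eta\sqrt M$ for all $\Sigma\succeq0$ and all $w\in\cW$ with $\|w\|_\Sigma^2=\rho$.
\end{definition}

For a matrix $H$ with $\|H\|\le1$, let $\Pad(H,z):=Hz+\xi$, where $\xi\sim N(0,I-HH\T)$ is drawn afresh. Thus
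\begin{equation}\label{eq:pad}
z\sim N(u,I)\quad\Longrightarrow\quad\Pad(H,z)\sim N(Hu,I).
\end{equation}
The first reduction, \Fit, aggregates a sample of unknown covariance into a smaller sample of known covariance. It is analyzed in Section~\ref{sec:fit}.

\begin{algorithm}[H]
\caption{\Fit}
\begin{algorithmic}
\STATE {\bf Input:} $X\in\R^{M\times d}$, $y\in\R^M$, and an $(m,s,\gamma)$-weak learner.
\STATE Set $\kappa=3\sqrt M$ and draw $W\sim N(0,1)^{(m+1)\times M}$. If $\|W\|>\kappa$, output $0$.
\STATE Set $X'=WX/\kappa$, \ $y'=\Pad(W/\kappa,y)$ and $\Sigma'=X\T X/\kappa^2$.
\STATE Run the learner on $\Sigma'$ and the first $m$ rows of $(X',y')$ to obtain $\hat w$.
\STATE Let $\zeta$ be the sign of $\ip{x'_{m+1}}{\hat w}\,y'_{m+1}$.
\STATE {\bf Output:} $p=\zeta X\hat w/\|X\hat w\|$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:fit}
For all $s,\gamma>0$ there are an integer $C_0$ and a number $\eta>0$ such that \Fit\ with $M=C_0m$ is an $(M,9s,\eta)$-fitter.
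\end{proposition}

The second reduction, \Pha, uses a fitter to find a direction correlated with the signal of a worst-case instance. It is analyzed in Section~\ref{sec:phantom}.

\begin{algorithm}[H]
\caption{\Pha}
\begin{algorithmic}
\STATE {\bf Input:} $X\in\R^{n\times d}$, $z\in\R^n$, and an $(M,\rho,\eta)$-fitter.
\STATE Set $\tau=\sqrt{8M}/\eta$ and draw $t\sim N(0,I_M)$. If $\|t\|>\tau$, output $0$.
\STATE Let $Z\in\R^{M\times n}$ have columns $\Pad(t/\tau,z_1),\dots,\Pad(t/\tau,z_n)$.
\FOR{$i=1$ {\bf to} $n$}
\STATE Draw $G_i\sim N(0,1)^{M\times n}$ and set $A_i=(Z+G_i)/\sqrt2$.
\STATE Run the fitter on $(A_iX,\sqrt{1+\rho}\,t)$ to obtain $p_i$.
\ENDFOR
\STATE {\bf Output:} $\phi=\frac1{n\sqrt M}\sum_{i=1}^nG_i\T p_i$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:phantom}
Let $B=16\rho M/\eta^2$. For every $X$ and every $w\in\cW$ with $\|Xw\|^2=B$, the output of \Pha\ on $z\sim N(Xw,I_n)$ satisfies $\E\corr(\phi,Xw)^2\ge\eta^2/8$.
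\end{proposition}

Section~\ref{sec:boost} iterates this step to prove our main result.

\begin{theorem}\label{thm:main}
For all $s,\gamma>0$ there is a constant $C$ with the following property. For every cone $\cW$, an $(m,s,\gamma)$-weak learner yields a worst-case estimator of risk $C(m+\log d)$. The estimator uses $\mathrm{poly}(n,d,m)$ operations and calls to the learner, and every call has a covariance of rank at most $Cm$.
\end{theorem}

\begin{theorem}\label{thm:equiv}
Consider a family of cones $\cW\subseteq\R^d$ and a budget $m$ with $\log d\le m\le\mathrm{poly}(d)$. If any one of the following tasks has a polynomial-time algorithm, then all of them do.
\begin{enumerate}[label=(\alph*)]
\item Weak learning with $O(m)$ samples, for some constants $s,\gamma>0$.
\item Given $M=O(m)$ samples $(X,y)$ from $\cG(\Sigma,w)$, with $\Sigma\succeq0$ and $w\in\cW$ arbitrary and unknown, finding $\hat w$ such that $\frac1M\|X(\hat w-w)\|^2\le0.01$ with probability at least $0.99$.
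\item Worst-case estimation with risk $O(m)$.
\item Given $\sigma,b>0$ and $n$ samples $(x_i,\ip{x_i}w+N(0,\sigma^2))$, with $w\in\cW$ and the $x_i$ i.i.d.\ from an arbitrary unknown distribution, computing at a fresh point $x$ a prediction $f(x)$ with
\[
\E\big[(f(x)-\ip xw)^2\,\mathbf 1\{|\ip xw|\le b\}\big]=O\big((\sigma^2+b^2)\,m/n\big).
\]
\end{enumerate}
\end{theorem}

\subsection{Discussion of Results}
Theorem~\ref{thm:main} transfers lower bounds to the model with known covariance. Fix $0<\delta\le0.1$. The assumption of \cite{BDT24} concerns distinguishing $N(0,I_{d+1})$ from $N(0,I_{d+1}-\theta vv\T)$ for $\theta\in(0,1)$. Here $v$ is a random $(k+1)$-sparse unit vector whose nonzero entries have equal magnitude and whose first entry is $-1/\sqrt{k+1}$. The assumption says that success probability $1-o(1)$ from $o(\min(d,k^{2-\delta}))$ samples requires time $d^{k^{\Omega(1)}}$. Their main theorem deduces that, for $k$-sparse $w$, no polynomial-time algorithm attains the error in task (b) with probability $1-o(1)$ from $o(\min(d,k^{2-\delta}))$ samples.

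\begin{corollary}\label{cor:hard}
Under that assumption, if $\log d=o(k^{2-\delta})$, then the $k$-sparse vectors have no polynomial-time $(m,s,\gamma)$-weak learner with constant $s,\gamma$ and $m=o(\min(d,k^{2-\delta}))$.
\end{corollary}
\begin{proof}
Choose $M=o(\min(d,k^{2-\delta}))$ with $m+\log d=o(M)$. By Theorem~\ref{thm:main} and Markov's inequality, such a learner would give error $o(1)$ on $M$ samples with probability $1-o(1)$.
\end{proof}

The theorems also strengthen algorithms. Least squares handles a covariance of rank $R$ with $O(R)$ samples. By Theorem~\ref{thm:main}, saving a large enough constant factor for all covariances of rank at most $R$ already gives risk $O(R+\log d)$ on designs of any rank. Similarly, an algorithm with the slow rate $\sigma^2\sqrt{m/n}$ on all designs solves task (b), and so yields one with the fast rate $O(\sigma^2m/n)$.

The results compare the models without determining their common complexity. The reduction changes the covariance and makes it depend on $w$. It therefore does not apply to guarantees for restricted covariances or for random supports. Its output is improper, and the predictor in task (d) need not be linear in $x$. For bounded non-Gaussian noise we obtain only the rate $(m+\log d)/\sqrt n$.

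\section{Overview of our Techniques}\label{sec:overview}
Take $\sigma=1$ and $u=Xw$. Aggregating the worst-case instance directly does give Gaussian samples of known covariance, but their signal-to-noise ratio is about $\|u\|^2/n$. To reach risk $O(m)$ we must make progress when $\|u\|^2$ is of order $m$, however large $n$ is. The learner promises nothing at the resulting ratio $m/n$.

\medskip\noindent{\bf Proposition~\ref{prop:phantom}.} Give every row of $X$ the label $0$. Append one phantom row proportional to $u\T X$, and give it a nonzero label. The least-squares solution of this dataset is a multiple of $w$. Its aggregates therefore follow a linear model with regressor in $\cW$, and the noise in that model comes entirely from the least-squares residual. Sampling the aggregates requires only independent noisy copies of $u$, because the noise in a copy serves as the vector of weights on the ordinary rows. When $\|u\|^2$ is of order $M$, one observation supplies enough copies for $M$ aggregates at a constant signal-to-noise ratio. The number of rows $n$ has dropped out.

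A fitter predicts only on these $M$ aggregates, whereas we need a direction in $\R^n$. So we contribute half of the variance of the weights ourselves, and resample that half many times. Correlating it with the predictions reveals the direction of $u$.

\medskip\noindent{\bf Proposition~\ref{prop:fit}.} The covariance of the phantom aggregates depends on $w$, so we cannot hand it to the learner. Aggregating again replaces it by the empirical covariance, which we know. The learner then sees the $M$ labels only through $m+1$ weighted sums. As in \cite{BSH23}, these reveal little about individual labels when $m$ is a small fraction of $M$. Hence the predictions cannot follow the label noise, and their correlation with the signal is new information.

\medskip\noindent{\bf Theorem~\ref{thm:main}.} Projecting out a direction leaves another worst-case instance with the same $w$, so the step can be repeated. Early rounds face a strong signal and can use very noisy copies of the data. The costs of the rounds form a geometric series, and no logarithmic factor is lost.

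\section{Preliminaries}\label{sec:prelim}
\begin{lemma}[Aggregation identity, cf.\ \cite{BSH23}]\label{lem:agg}
Let $(X,y)$ be any dataset, let $w^\circ$ minimize $\|y-Xw'\|^2$ over $w'\in\R^d$, and let $g\sim N(0,I)$. Then $X\T g\sim N(0,X\T X)$ and
$\ip yg=\ip{X\T g}{w^\circ}+\xi$, where $\xi\sim N(0,\|y-Xw^\circ\|^2)$ is independent of $X\T g$.
\end{lemma}
\begin{proof}
We have $\xi=\ip{y-Xw^\circ}g$ and $X\T(y-Xw^\circ)=0$. Thus $\xi$ and $X\T g$ are jointly Gaussian and uncorrelated.
\end{proof}

We also use three standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item If $W\sim N(0,1)^{a\times M}$ and $a\le M$, then $\Pr[\|W\|>3\sqrt M]\le e^{-M/2}$ \cite{DS01}.
\item By Pinsker's inequality, $N(\mu,I)$ and $N(\mu',I)$ are within $\|\mu-\mu'\|/2$ in total variation. Likewise, $a$ samples from $\cG(\Sigma,w)$ and from $\cG(\Sigma,w')$ are within $\sqrt a\,\|w-w'\|_\Sigma/2$.
\item A centered Gaussian pair $(U,V)$ with correlation $c$ has $\E\operatorname{sign}(UV)=\frac2\pi\arcsin c$.
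\end{enumerate}

\section{Analysis of \Fit}\label{sec:fit}
We prove Proposition~\ref{prop:fit}. Let $\rho=9s$ and $M\ge m+1$. Write $u=Xw\sim N(0,\rho I_M)$ and $e=y-u$. Since $u-\lambda y=(1-\lambda)u-\lambda e$, we bound $\E\ip pu$ from below and $\E\ip pe$ from above.

\medskip\noindent{\bf The signal.} Condition on $X$. The rows of $WX/\kappa$ are i.i.d.\ $N(0,\Sigma')$. Given any $W$ with $\|W\|\le\kappa$, \eqref{eq:pad} shows that $y'\sim N(X'w,I)$. By (F1), we can therefore couple $(X',y')$ with $m+1$ samples from $\cG(\Sigma',w)$ so that, except with probability $e^{-M/2}$, the algorithm does not stop early and the two agree.

Put $S=\|u\|/\sqrt{\rho M}$, so that $\|w\|_{\Sigma'}=S\sqrt s$. The variable $MS^2$ is $\chi^2_M$, whence
\begin{equation}\label{eq:S}
\E|S-1|\le\E|S^2-1|\le\sqrt{2/M}.
\end{equation}
The vector $\bar w=w/S$ lies in $\cW$ and satisfies $\|\bar w\|_{\Sigma'}^2=s$. By (F2), replacing $w$ by $\bar w$ in the coupling raises its failure probability to at most
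\[
\Delta:=e^{-M/2}+\tfrac12\sqrt{(m+1)s}\;|S-1|.
\]
Let $c=\corr_{\Sigma'}(\hat w,w)$ and $\Gamma=\ip pu/\|u\|$. Then $\Gamma=\zeta c$ unless the algorithm stops early. Suppose that the samples come exactly from $\cG(\Sigma',\bar w)$. Then $\E c^2\ge\gamma$. Given $\hat w$, the pair $(\ip{x'_{m+1}}{\hat w},y'_{m+1})$ is centered Gaussian with correlation $c\sqrt{s/(1+s)}$. By (F3) and $|\arcsin x|\ge|x|$,
\[
\E[\zeta c]\ge\gamma_1:=\frac{2\gamma}\pi\sqrt{\frac s{1+s}}.
\]
For the actual algorithm this gives $\E[\Gamma\mid X]\ge\gamma_1-2\Delta$. Since $|\Gamma|\le1$,
\begin{equation}\label{eq:signal}
\E\ip pu=\sqrt{\rho M}\,\E[\Gamma S]\ge\sqrt{\rho M}\,\big(\gamma_1-2\E\Delta-\E|S-1|\big).
\end{equation}

\noindent{\bf The noise.} Condition on $X$ and $W$, and let $\Pi$ be the projection onto the row space of $W$. The output $p$ depends on $e$ only through $We=W\Pi e$. The vector $(I-\Pi)e$ has mean zero and is independent of $\Pi e$ and of the algorithm's other randomness. Therefore
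\begin{equation}\label{eq:noise}
\E\ip pe=\E\ip p{\Pi e}\le\E\|\Pi e\|\le\sqrt{m+1}.
\end{equation}

Combining \eqref{eq:S}, \eqref{eq:signal} and \eqref{eq:noise},
\[
\frac{\E\ip p{u-\lambda y}}{\sqrt M}\ge\frac{\sqrt\rho}{1+\rho}\left(\gamma_1-2e^{-M/2}-\sqrt{\frac{2s(m+1)}M}-\sqrt{\frac2M}\right)-\sqrt{\frac{m+1}M}.
\]
For $M=C_0m$ with $C_0$ large in terms of $s$ and $\gamma$, the right side is at least $\eta:=\gamma_1\sqrt\rho/(2(1+\rho))$. \qed

\section{Analysis of \Pha}\label{sec:phantom}
We prove Proposition~\ref{prop:phantom}. Put $u=Xw$, $v=u/(\sqrt2\tau)$ and $\bar v=v/\|v\|$. The choice of $B$ gives $\|v\|^2=\rho$.

Given any $t$ with $\|t\|\le\tau$, \eqref{eq:pad} shows that $Z=tu\T/\tau+G_0$ with $G_0\sim N(0,1)^{M\times n}$. We analyze the \emph{ideal} process, in which $Z$ is defined by this formula for every $t$, with $G_0$ independent of $t$. It can be coupled to agree with the algorithm except with probability $\Pr[\|t\|>\tau]\le M/\tau^2=\eta^2/8$.

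\medskip\noindent{\bf The fitter receives a valid input.} Fix $i$. In the ideal process,
\[
A_i=G+tv\T,\qquad G:=(G_0+G_i)/\sqrt2,
\]
where $G$ is a standard Gaussian matrix independent of $t$. Consider the dataset with $n+1$ rows
\[
\tilde X=\begin{bmatrix}X\\ v\T X\end{bmatrix},\qquad\tilde y=\begin{bmatrix}0\\ \sqrt{1+\rho}\end{bmatrix}.
\]
The rows of $(A_iX,\sqrt{1+\rho}\,t)$ are aggregates of $(\tilde X,\tilde y)$, with the rows of $[G\mid t]$ as weights. The loss of a regressor $w'$ on this dataset is $\|a\|^2+(\sqrt{1+\rho}-\ip va)^2$, where $a=Xw'$. Over all $a\in\R^n$ this is minimized at $a=v/\sqrt{1+\rho}$, with value $\frac\rho{1+\rho}+\frac1{1+\rho}=1$. The minimum is attained by
\[
w^\circ=\frac w{\tau\sqrt{2(1+\rho)}}\in\cW.
\]
By Lemma~\ref{lem:agg}, the fitter receives $M$ independent samples from $\cG(\Sigma,w^\circ)$, where $\Sigma=\tilde X\T\tilde X$. Moreover $\|w^\circ\|_\Sigma^2=\|\tilde y\|^2-1=\rho$, as required.

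\medskip\noindent{\bf First moment.} The vector with which the fitter must correlate is
\[
A_iXw^\circ-\lambda\sqrt{1+\rho}\,t=\frac{Gv+\rho t}{\sqrt{1+\rho}}-\frac{\rho t}{\sqrt{1+\rho}}=\sqrt\lambda\,G\bar v.
\]
As $\lambda<1$, we get $\E\ip{p_i}{G\bar v}\ge\eta\sqrt M$. Now $G_i=(G+G')/\sqrt2$, where $G'=(G_i-G_0)/\sqrt2$ is centered and independent of $(t,G)$, and hence of $p_i$. It follows that $\E\ip{p_i}{G_i\bar v}\ge\eta\sqrt{M/2}$. Averaging over $i$,
\begin{equation}\label{eq:first}
\E\ip\phi{\bar v}\ge\eta/\sqrt2.
\end{equation}

\noindent{\bf Second moment.} Condition on $(t,G_0)$. The vectors $\xi_i=G_i\T p_i/\sqrt M$ are then i.i.d. For every unit vector $a$,
\[
\E\ip{\xi_i}a=\E\ip{p_i}{G_ia}/\sqrt M\le\E\|G_ia\|/\sqrt M\le1,
\]
so their mean has norm at most $1$. Also $\E\|\xi_i\|^2\le\E\|G_i\|_F^2/M=n$. Since $\phi$ is the average of $n$ of them, $\E\|\phi\|^2\le2$.

By \eqref{eq:first} and the Cauchy--Schwarz inequality,
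\[
\eta^2/2\le\big(\E[\|\phi\|\corr(\phi,u)]\big)^2\le2\,\E\corr(\phi,u)^2.
\]
So $\E\corr(\phi,u)^2\ge\eta^2/4$ in the ideal process, and the coupling loses at most $\eta^2/8$. \qed

\section{From One Direction to the Full Estimate}\label{sec:boost}
\begin{lemma}\label{lem:boost}
Let $B\ge1$ and $0<\beta\le1$. Suppose that a procedure $\mathcal F$, given $X$ and $z\sim N(Xw,I)$, outputs $\phi$ with $\E\corr(\phi,Xw)^2\ge\beta$ whenever $w\in\cW$ and $\|Xw\|^2=B$. Then there is a worst-case estimator of risk $O(B+\log d)$ that makes $O(\sqrt B\log^2d)$ calls to $\mathcal F$ and otherwise runs in time $\mathrm{poly}(n,d,B)$. The constants depend only on $\beta$.
\end{lemma}

Theorem~\ref{thm:main} follows by taking $\mathcal F$ to be \Pha\ with the fitter \Fit. Here $\beta=\eta^2/8$ and $B=16\rho C_0m/\eta^2=O(m)$, and $B\ge1$ because $\eta^2\le\rho$. Each covariance passed to the learner has rank at most $M=C_0m$.

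\begin{proof}[Proof of Lemma~\ref{lem:boost}]
Dividing $y$ by $\sigma$, assume that $\sigma=1$. Assume also that $X\ne0$. Passing to an orthonormal basis of the column space of $X$, we may take $X$ to have rank $n\le d$. It then suffices to estimate $u=Xw$ by any vector in $\R^n$. Set
\[
q=1+\beta/8,\quad J=\lceil\log_q(27n^2)\rceil,\quad L=\lceil4\sqrt B/\beta\rceil,\quad R_j=R_0(j+1),\quad\theta_j=KBq^j,
\]
where the integer $R_0$ is chosen below in terms of $\beta$, and $K=6\sum_{j\ge0}R_jq^{-j}$.

\medskip\noindent{\bf Copies of the data.} Call a sample from $N(\alpha u,I_n)$ a \emph{copy of amplitude $\alpha$}. Apply \eqref{eq:pad} to $y$ and a stack of multiples of $I_n$. This produces independent copies of any amplitudes whose squares sum to at most $1$. We make two copies $z_{\rm in},z_{\rm out}$ of amplitude $1/\sqrt3$. For each $0\le j<J$ we make $R_j$ \emph{search} copies of amplitude $\alpha_j=\sqrt{B/\theta_j}$, and one \emph{test} copy of amplitude $\sqrt{R_j}\,\alpha_j$. This is possible because $\sum_j2R_j\alpha_j^2\le1/3$.

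\medskip\noindent{\bf The estimator.} Start with the subspace $V=\operatorname{span}(z_{\rm in})$. For $j=J-1,\dots,0$, perform round $j$ as follows, with $P$ the projection onto $V^\perp$.
\begin{enumerate}
\item For each search copy $z$ of this round and each $a\in\{1/L,2/L,\dots,1\}$, run $\mathcal F$ on the design $PX$ and the vector $\Pad(aP,z)$. Normalize the nonzero outputs and call them candidates.
\item If there are candidates, add to $V$ one that maximizes $|\ip\phi{\Pad(P,z')}|$, where $z'$ is the test copy and the padding is drawn once.
\end{enumerate}
Finally, output the projection $\hat u$ of $\sqrt3z_{\rm out}$ onto $V$.

\medskip\noindent{\bf One round.} Let $D_J$ be the initial squared distance from $u$ to $V$, and let $D_j$ be its value after round $j$. Thus $D_0\le\dots\le D_J$. We claim that, conditionally on the earlier rounds,
\begin{equation}\label{eq:round}
\theta_j<D_{j+1}\le\theta_{j+1}\quad\Longrightarrow\quad\Pr[D_j>\theta_j]\le4^{-j}.
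\end{equation}
The copies of round $j$ are independent of $P$. Put $u'=Pu=PXw$. Then $\|u'\|^2=D_{j+1}$, so $\sqrt B<\alpha_j\|u'\|\le\sqrt{2B}$. Some grid value $a$ therefore satisfies
\[
\big|a\alpha_j\|u'\|-\sqrt B\big|\le\sqrt{2B}/L\le\beta/2.
\]
For this $a$, (F2) shows that the input to $\mathcal F$ is within $\beta/4$ in total variation of $N(\sqrt B\,u'/\|u'\|,I)$. The latter is a valid input because $\cW$ is a cone, and on it $\corr(\phi,u')^2\ge\beta/2$ with probability at least $\beta/2$. Hence, except with probability $e^{-\beta R_j/4}$, some candidate has $|\corr(\phi,u')|\ge\sqrt{\beta/2}$.

The padded test copy equals $\sqrt{R_j}\alpha_ju'+g$. Its mean has norm at least $\sqrt{R_jB}$, and $g\sim N(0,I)$ is independent of the at most $R_jL$ candidates. Except with probability $2R_jLe^{-\beta R_jB/64}$, every candidate has $|\ip\phi g|\le\sqrt{\beta R_jB/32}$. When both events hold, the selected candidate has
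\[
|\corr(\phi,u')|\ge\sqrt{\beta/2}-2\sqrt{\beta/32}=\sqrt{\beta/8}.
\]
Since $u-u'\in V$, this gives $D_j\le(1-\beta/8)D_{j+1}\le\theta_{j+1}/q=\theta_j$. As $B\ge1$ and $L\le5B/\beta$, the two failure probabilities sum to at most $4^{-j}$ once $R_0$ is large in terms of $\beta$. This proves \eqref{eq:round}.

\medskip\noindent{\bf The risk.} Suppose that $D_J\le\theta_J$ and $D_0>\theta_0$, and take the largest $j$ with $D_j>\theta_j$. Then $\theta_j<D_j\le D_{j+1}\le\theta_{j+1}$ and $D_0\le\theta_{j+1}$. By \eqref{eq:round} and $q\le2$,
\[
\E D_0\le\theta_0+\sum_{j\ge0}4^{-j}\theta_{j+1}+\E[D_J\mathbf 1\{D_J>\theta_J\}]\le5\theta_0+\E D_J^2/\theta_J.
\]
We have $D_J\le\|u-\sqrt3z_{\rm in}\|^2$, which is distributed as $3\chi_n^2$. So $\E D_J^2\le27n^2\le\theta_J$. Finally, $z_{\rm out}$ is independent of $V$, and $\dim V\le J+1$. Therefore
\[
\E\|\hat u-u\|^2=\E D_0+3\,\E\dim V\le5KB+1+3(J+1)=O(B+\log d).\qedhere
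\]
\end{proof}

\section{Conclusions}
Gaussian aggregation, which \cite{BSH23} used to protect labels, also carries worst-case regression instances to Gaussian ones. For algorithms that must handle every covariance, neither Gaussian features nor knowledge of their covariance saves more than a constant factor in samples, once the budget is at least $\log d$. Algorithms may thus be designed for task (a), and lower bounds proved for task (c). We leave open whether the constant-factor equivalence extends to non-Gaussian noise, and whether any such reduction exists when the linear model is misspecified.

\appendix
\section{Proof of Theorem~\ref{thm:equiv}}\label{app:equiv}
Theorem~\ref{thm:main} gives (a)$\Rightarrow$(c). By Proposition~\ref{prop:phantom} and Lemma~\ref{lem:boost}, (c) also follows from any polynomial-time $(O(m),1,\eta)$-fitter with constant $\eta\in(0,1]$. We construct such a fitter from (b) and from (d); in both cases $\lambda=1/2$.

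\medskip\noindent{\bf (b)$\Rightarrow$(c).} Let $h=Xw-y/2\sim N(0,I_M/2)$ and $\hat h=X\hat w-y/2$, and output $p=\hat h/\|\hat h\|$. When the algorithm succeeds, $\ip ph\ge\|h\|-2\|\hat h-h\|\ge\|h\|-0.2\sqrt M$. Otherwise $\ip ph\ge-\|h\|$. Since $\E\|h\|\ge\E\|h\|_1/\sqrt M=\sqrt{M/\pi}$, the Cauchy--Schwarz inequality gives
\[
\E\ip ph\ge\sqrt{M/\pi}-0.2\sqrt M-2\sqrt{0.01\cdot M/2}\ge0.2\sqrt M.
\]

\noindent{\bf (d)$\Rightarrow$(c).} Take $\sigma=1$ and $b=3$, and write $u=Xw\sim N(0,I_M)$. Let $f_j$ be the prediction at $x_j$ computed from the other $M-1$ samples, clipped to $[-3,3]$. Clipping does not increase the error in (d). Hence, for a large enough $M=O(m)$,
\[
\E f_ju_j\ge1-2\,\E[u_j^2\mathbf 1\{|u_j|>3\}]-O(\sqrt{m/M})\ge1/2.
\]
Also $f_j$ is independent of $y_j-u_j$. So $p=f/(3\sqrt M)$ satisfies $\E\ip p{u-y/2}=\frac12\E\ip pu\ge\sqrt M/12$.

\medskip For the remaining implications, fix a worst-case estimator of risk $r=O(m)$.

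\medskip\noindent{\bf (c)$\Rightarrow$(b).} Condition on $X$, take $M=\lceil10^4r\rceil$ and apply Markov's inequality.

\medskip\noindent{\bf (c)$\Rightarrow$(d).} Add Gaussian noise to the labels so that the noise level becomes $\sigma_1=\max(\sigma,b)$. Insert $x$ into the sample at a uniformly random position, with a label drawn uniformly from $[-\sigma_1,\sigma_1]$. Run the estimator and output $f(x)=\ip x{\hat w}$. If the inserted label were drawn from $N(\ip xw,\sigma_1^2)$, the expected squared error at $x$ would be at most $\sigma_1^2r/(n+1)$ by exchangeability. When $|\ip xw|\le b$, the uniform density is at most $e^2\sqrt{\pi/2}<10$ times that Gaussian density. The error in (d) is therefore at most $10\sigma_1^2r/(n+1)$.

\medskip\noindent{\bf (c)$\Rightarrow$(a).} Take $s=1$. Factor $\Sigma=F\T F$ with $F$ of full row rank, and put $u=Fw$, a unit vector. The feature matrix of $M$ samples is $AF$ for a standard Gaussian matrix $A$, which we can compute. Given $y$, the rows of $A$ are independent with laws $N(y_ju/2,I-uu\T/2)$. So, given $y$,
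\[
z:=A\T y/\|y\|\sim N(\mu,I-uu\T/2),\qquad\mu:=\|y\|u/2.
\]
This density is at most $\sqrt2$ times that of $N(\mu,I)$. Running the estimator on $(F,z)$ with $\sigma=1$ thus gives $\E[\|F\hat w-\mu\|^2\mid y]\le\sqrt2r$. Now $1-\corr_\Sigma(\hat w,w)^2\le\|F\hat w-\mu\|^2/\|\mu\|^2$, and $2\|\mu\|^2$ is $\chi_M^2$. Hence
\[
\E\corr_\Sigma(\hat w,w)^2\ge1-2\sqrt2\,r/(M-2)\ge1/2\qquad\text{for }M\ge6r+3.\tag*{\qed}
\]

\section{Bounded Non-Gaussian Noise}\label{app:noise}
\begin{lemma}
Let $y=Xw+e$ with $w\in\cW$, where the $e_i$ are independent and centered, with $|e_i|\le\sigma$ and otherwise arbitrary unknown laws. A worst-case estimator of risk $r$ yields $\hat w$ with $\frac1n\|X(\hat w-w)\|^2\le200\sigma^2r/\sqrt n$ with probability at least $0.9$.
\end{lemma}
\begin{proof}
Add $N(0,\nu\sigma^2)$ noise to each label, where $\nu=10\sqrt n$. Let $e_i'$ be an independent copy of $e_i$. The $\chi^2$-divergence of the total noise in coordinate $i$ from $N(0,\nu\sigma^2)$ is $\E\exp(e_ie_i'/(\nu\sigma^2))-1$. By Hoeffding's lemma this is at most $e^{1/(2\nu^2)}-1$. The divergence of the whole noise vector is thus at most $e^{1/200}-1$, so its total variation distance from $N(0,\nu\sigma^2I)$ is below $0.05$. Under that Gaussian law, the estimator run at noise level $\sqrt\nu\sigma$ satisfies $\|X(\hat w-w)\|^2\le20\nu\sigma^2r$ with probability at least $0.95$, by Markov's inequality.
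\end{proof}

\end{document}
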